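# How many layers does a linear tide model need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many layers the linearized tide model of Cotter, Kirby and Morris needs in order to reproduce a given stratification, when the densities and thicknesses of the layers may be chosen freely. The model is discretized in space by mixed finite elements and forced from rest. Bathymetry and drag are confined to a fixed bottom layer, and the error is measured in the bottom pressure. Let $\tau$ be the length of the run times the largest wavenumber of the mesh. For any stable density profile, a Gauss rule yields $n$ upper layers with error at most $(C\tau/n^2)^{4n+2}$ once $n^2\ge C\tau$, uniformly in rotation and drag. For $C^2$ profiles with positive gradient, and without rotation, no choice of layers does better, apart from the value of $C$. For these profiles there is also a sharp threshold, as $\tau\to\infty$, at $n_*=\pi^{-1}\sqrt{2\Lambda\tau}$, where $\Lambda$ is the depth integral of the buoyancy frequency. With $(1+\varepsilon)n_*$ layers the error can be made exponentially small in $n_*$ for all rotation rates. With $(1-\varepsilon)n_*$ layers and no rotation it always exceeds a fixed power of $1/\tau$. The densities we construct lie between the true surface and bottom densities.

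## 1. Introduction

Tides lose a substantial part of their energy to internal waves [13], and a model can represent this only if it has vertical structure. Mixed finite elements for single-layer tide models were analyzed by Cotter and Kirby [6], and with nonlinear drag by Cotter, Graber and Kirby [5]. Cotter, Kirby and Morris [7] extended the linear model to a stack of layers and gave preconditioners that are robust in their number. Each layer still adds a full set of two-dimensional unknowns. It is therefore natural to ask how many layers are needed, and what their densities and thicknesses should be.

Layers are usually obtained by sampling the density profile. For equally spaced densities, Adim [1] proved convergence to the continuously stratified equations at rate $n^{-2}$, in a nonlinear setting with thickness diffusion. Flierl [11] calibrated two-layer models against vertical modes, and vertical grids have been designed to resolve those modes [8, 18]. We know of no earlier theorem giving more than second-order convergence for layered ocean models, or a lower bound valid for every choice of layers.

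Here we obtain matching upper and lower bounds for the linear model, the lower bounds in the absence of rotation. Bathymetry, drag and tidal forcing all reach the upper ocean through the bottom layer. As a result, the upper ocean is described by a single measure on the wave speeds, and a choice of layers is a quadrature rule for that measure. On a mesh of size $h$ and a time interval of length $T$, exponential accuracy sets in at a number of layers proportional to $\sqrt{T/h}$, and we determine the constant.

The idea of converting a quadrature rule into a three-point scheme through a Stieltjes continued fraction is due to Druskin and Knizhnerman [9]. See [2] for wave problems and [10] for the Galerkin interpretation. Quadratures for bandlimited functions are studied in [4], and our counting argument belongs to the density theory of Beurling, Kahane and Landau [3, 15, 16]. We add three things: a reduction to scalar quadrature that survives rotation, coasts, bathymetry and nonlinear drag; the optimal rate and the threshold; and a proof that the resulting densities stay in the physical range.

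## 2. Model and discretization

Let $V_h\subset H(\mathrm{div};\Omega)$ and $W_h\subset L^2(\Omega)$ be a mixed finite element pair with vanishing normal traces and $\nabla\cdot V_h\subset W_h$. Both spaces carry the $L^2$ inner product. We write $D:V_h\to W_h$ for the divergence and $Sv$ for the projection of $v^\perp$ onto $V_h$, so that $S^*=-S$. For a run of length $T$, put
$$k_h=\|D\|,\qquad \tau=k_hT .$$
On quasiuniform meshes, $k_h$ is comparable to $1/h$. The norms of $L^1(0,T;L^2)$ and $L^\infty(0,T;L^2)$ are written $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

We use the model of [7] in units with Froude number one, and write $f$ for the reciprocal Rossby number. There are $n\geq1$ upper layers, with densities $0<\rho_1<\dots<\rho_n$ and constant rest thicknesses $H_i>0$. Below them lies a bottom layer with index $b=n+1$ and density $\rho_b>\rho_n$. Its thickness $H_b(x)$ is measurable, bounded away from zero, and at most $d$. With $\mu_i=\rho_i/H_i$, $\mathcal A_{ij}=\rho_{\min(i,j)}$ and $p=\mathcal A\eta$, the equations are
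$$
\begin{aligned}
(\mu_i(\partial_tu_i+fu_i^\perp),v)+\delta_{ib}(\beta(u_b),v)&=(p_i,Dv)\qquad (v\in V_h),\\
\partial_t\eta_i+Du_i&=\delta_{ib}Q ,
\end{aligned}\tag{2.1}
$$
with zero initial data. The drag $\beta(x,u)$ vanishes at $u=0$ and is monotone and locally Lipschitz in $u$, uniformly in $x$. Zero, linear and quadratic drag are all allowed.

The source $Q\in L^1(0,T;W_h)$ includes tidal forcing. An equilibrium tide $\eta_{\rm eq}$, started from zero and projected onto $W_h$, subtracts $\rho_i\eta_{\rm eq}$ from $p_i$. Since $(\rho_i)$ is the last column of $\mathcal A$, replacing $\eta_b$ by $\eta_b-\eta_{\rm eq}$ gives (2.1) with $Q=-\partial_t\eta_{\rm eq}$.

Next, we allow a general stratification above the bottom layer. A *profile* is a nondecreasing function $\rho:(0,H)\to[\rho_s,\rho_b)$ of depth, where $\rho_s=\rho(0+)>0$. Define $B:L^2(0,\rho_b)\to L^2(0,H)$ by
$$(B\phi)(z)=\rho(z)^{-1/2}\int_0^{\rho(z)}\phi(r)\,dr .$$
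Let $\phi(r)\in W_h$ be the displacement of the surface of density $r$. For $r<\rho_s$ this is the surface elevation. Let $w(z)\in V_h$ be $\sqrt\rho$ times the velocity, and let $\mathbf 1$ be the constant function on $(0,\rho_b)$. The linear hydrostatic equations are
$$\partial_tw+fSw=D^*B\phi,\qquad \partial_t\phi+DB^*w=q\,\mathbf 1,\qquad q=Q-Du_b,\tag{2.2}$$
$$(\mu_b(\partial_tu_b+fu_b^\perp)+\beta(u_b),v)=(p_b,Dv),\qquad p_b=\int_0^{\rho_b}\phi\,dr.\tag{2.3}$$
This is a locally Lipschitz differential equation in a Hilbert space, and the energy estimate in Section 3 makes its solution global.

An *$n$-layering* is a profile that is a step function with $n$ steps. For a layering, (2.2)–(2.3) is exactly (2.1), with $w=\sqrt{\rho_i}\,u_i/H_i$ in layer $i$ and $\phi(r)=\sum_{\rho_j>r}\eta_j$.

We fix a profile, which may itself have very many steps, and compare it with an $n$-layering over the same bottom layer. The layering may have its own total depth and surface density. Quantities belonging to it carry a hat, and its error is
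$$\mathcal E=\sup_{Q\ne0}\frac{\|p_b-\hat p_b\|_\infty}{\|Q\|_1}.$$

## 3. Layerings as quadrature rules

The operator $\mathcal K=B^*B$ is nonnegative and has trace $H$. Its nonzero eigenvalues $c_1^2\ge c_2^2\ge\cdots$ are the squared wave speeds of the upper ocean. Let $\sigma$ be the spectral measure of $\mathcal K^{1/2}$ for the vector $\mathbf 1$. It has mass $\rho_b$ and is carried by $0$ and the $c_j$.

Let $\mathcal F_\tau$ be the set of even entire functions that are real on $\mathbb R$ and satisfy $|\varphi(c)|\le e^{\tau|\operatorname{Im}c|}$. By Bernstein's inequality, $|\varphi^{(k)}|\le\tau^k$ on $\mathbb R$. We define two quadrature errors,
$$E=\sup_{\varphi\in\mathcal F_\tau}\Big|\int\varphi\,d(\sigma-\hat\sigma)\Big|,\qquad E_0=\max_{0\le t\le\tau}\Big|\int\cos(tc)\,d(\sigma-\hat\sigma)\Big|,$$
and put $\Theta=1+\tau\sqrt d$.

**Theorem 3.1.** *For every profile and layering,*
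$$\mathcal E\le\Theta^2E,\qquad \|u_b-\hat u_b\|_\infty\le\rho_b^{-1}\sqrt d\,\Theta^2E\,\|Q\|_1 .$$
*If $f=0$, then also $\mathcal E\ge\Theta^{-4}E_0$.*

*Proof.* On $V_h\times W_h$, consider the skew-adjoint operators
$$G_0=\begin{pmatrix}-fS&0\\0&0\end{pmatrix},\qquad G_1=\begin{pmatrix}0&D^*\\-D&0\end{pmatrix},$$
and let $\Phi_t(c)$ be the lower right block of $e^{t(G_0+cG_1)}$. Expanding (2.2) in singular vectors of $B$ gives
$$\phi(t)=F_t(\mathcal K^{1/2})\mathbf 1,\qquad F_t(c)=\int_0^t\Phi_{t-t'}(c)q(t')\,dt'.\tag{3.1}$$
Hence $p_b=R*q$, where $R(t)=\int\Phi_t(c)\,d\sigma(c)$ and $\|R(t)\|\le\rho_b$.

The function $\Phi_t$ is entire, and conjugation by $\mathrm{diag}(-I,I)$ shows that it is even. The Hermitian part of $G_0+cG_1$ has norm $k_h|\operatorname{Im}c|$. So $(\Phi_t(\cdot)\psi,\psi')\in\mathcal F_\tau$ for real unit vectors $\psi,\psi'$ and $t\le T$. It follows that $\|R(t)-\hat R(t)\|\le E$.

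Let $X^2=\|w\|^2+\|\phi\|^2+(\mu_bu_b,u_b)$. Then
$$\|p_b\|\le\sqrt{\rho_b}\,X,\qquad \|u_b\|\le\sqrt{d/\rho_b}\,X,\qquad \tfrac12\tfrac{d}{dt}X^2\le(p_b,Q).$$
Thus $X\le\sqrt{\rho_b}\|Q\|_1$ and $\|q\|_1\le\Theta\|Q\|_1$. The residual $e=(R-\hat R)*q$ therefore satisfies $\|e\|_\infty\le\Theta E\|Q\|_1$.

Let $(w^*,\phi^*)$ be the response of the $n$ upper layers to the true input $q$, so that $p_b=\int\phi^*dr+e$. Let $\tilde X$ be the energy norm of $(w^*-\hat w,\ \phi^*-\hat\phi,\ u_b-\hat u_b)$. By monotonicity of the drag,
$$\tfrac12\tfrac d{dt}\tilde X^2\le(e,D(u_b-\hat u_b)),\qquad\text{so}\qquad \sqrt{\rho_b}\,\tilde X\le\tau\sqrt d\,\|e\|_\infty.\tag{3.2}$$
Since $\|p_b-\hat p_b\|\le\sqrt{\rho_b}\tilde X+\|e\|$, both upper bounds follow.

For the lower bound, we prescribe $q$ instead of $Q$. Put $p_b=R*q$, solve (2.3) for $u_b$, and set $Q=q+Du_b$. By the energy estimate for (2.3) alone, solutions $u,u'$ with pressures $p,p'$ satisfy
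$$\|D(u-u')\|_1\le\rho_b^{-1}d\tau^2\|p-p'\|_\infty .$$
Taking $p'=0$ gives $\|Q\|_1\le\Theta^2\|q\|_1$. The same inequality, applied to the identity
$$(R-\hat R)*q=p_b-\hat p_b+\hat R*D(u_b-\hat u_b),$$
gives $\|(R-\hat R)*q\|_\infty\le\Theta^4\mathcal E\|q\|_1$. Letting $q$ approach an impulse, we find $\|R(t)-\hat R(t)\|\le\Theta^4\mathcal E$. If $f=0$, then $\Phi_t(c)=\cos(tc\sqrt{DD^*})$. Testing on an eigenvector of $DD^*$ with eigenvalue $k_h^2$ completes the proof. ∎

## 4. More about $\sigma$

To use Theorem 3.1, we need to know which measures come from layerings and where the atoms of $\sigma$ lie.

### 4.1. Recovering the layers

**Proposition 4.1.** *Every positive measure of mass $\rho_b$ consisting of an atom at $0$ and $n$ atoms in $(0,\infty)$ is the measure $\hat\sigma$ of exactly one $n$-layering.*

*Proof.* For a layering and $\lambda>0$, the function $(I+\lambda\hat{\mathcal K})^{-1}\mathbf 1$ has a constant value $\phi_i$ on $(\rho_{i-1},\rho_i)$, where $\rho_0=0$. Its integrals $p_i$ over $(0,\rho_i)$ satisfy
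$$p_i=p_{i-1}+(\rho_i-\rho_{i-1})\phi_i,\qquad \phi_{i+1}=\phi_i+\lambda p_i/\mu_i,\qquad \phi_{n+1}=1 .$$
This recurrence reflects the tridiagonal form of $\mathcal A^{-1}$ found in [7]. With $Z_i=p_i/\phi_i$, it gives
$$Z_1=\rho_1,\qquad Z_{i+1}=\rho_{i+1}-\rho_i+\frac1{\lambda/\mu_i+1/Z_i},\qquad Z_{n+1}=\int\frac{d\hat\sigma(c)}{1+\lambda c^2}.$$
By Stieltjes' theorem [12, Supplement II], every function $\omega_0+\sum_{l=1}^n\omega_l/(1+\lambda y_l)$, with positive $\omega_l$ and distinct positive $y_l$, has a unique continued fraction of this form, and its coefficients are positive. Setting $\lambda=0$ shows that $\rho_{n+1}$ is the total mass. ∎

The proposition does not prevent $\rho_1$ from being unphysically small. The next result will let us exclude this. Let $\ell(\phi)=\rho_s^{-1}\int_0^{\rho_s}\phi\,dr$. This functional gives the surface elevation and has norm $\rho_s^{-1/2}$.

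**Proposition 4.2.** *For every profile,*
$$\ell\big((I-\lambda\mathcal K)^{-1}\mathbf 1\big)=\prod_j(1-\lambda c_j^2)^{-1}.\tag{4.1}$$
*The $c_j$ are distinct, the masses $\sigma_j=\sigma(\{c_j\})$ are positive, and*
$$\sum_j\frac{\zeta_j^2}{\sigma_j}\le\frac1{\rho_s},\qquad\text{where }\ \zeta_j=\prod_{i\ne j}\Big(1-\frac{c_i^2}{c_j^2}\Big)^{-1}.\tag{4.2}$$
*For a layering, $\sum_j\hat\zeta_j^2/\hat\sigma_j=1/\rho_1$.*

*Proof.* The kernel of $\mathcal K$ is $M(\max(r,r'))$, where $M(r)=\int_{\rho(z)>r}dz/\rho$. Hence
$$\mathcal K\phi=(M,\phi)\mathbf 1-\mathcal V\phi,\qquad \mathcal V\phi(r)=\int_0^r(M(r')-M(r))\phi(r')\,dr' .$$
The Volterra operator $\mathcal V$ is quasinilpotent and of trace class, so $\det(I+\lambda\mathcal V)=1$ by Lidskii's theorem [17]. With $\psi=(I+\lambda\mathcal V)^{-1}\mathbf 1$, we obtain
$$\det(I-\lambda\mathcal K)=1-\lambda(M,\psi),\qquad (I-\lambda\mathcal K)\psi=\det(I-\lambda\mathcal K)\,\mathbf 1 .$$
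Since $M$ is constant on $(0,\rho_s)$, we have $\psi=1$ there. This proves (4.1).

The left side of (4.1) has only simple poles, so the nonzero eigenvalues are simple. For normalized eigenfunctions $e_j$, comparing residues gives $\ell(e_j)(e_j,\mathbf 1)=\zeta_j\neq0$. Now (4.2) is Bessel's inequality. For a layering, the indicator of $(0,\rho_1)$ lies in the range of $\hat{\mathcal K}$, so equality holds. ∎

### 4.2. The wave speeds

Put $\bar c^{\,2}=H(\rho_b-\rho_s)/\rho_s$.

**Proposition 4.3.** *For every profile, $c_1^2\le H$ and $c_{j+1}\le\bar c/j$.*

*Proof.* The first bound follows from the trace. For the second, complete the graph of $\rho$ to a monotone curve from $(0,\rho_s)$ to $(H,\rho_b)$. Cut it into $j$ arcs, each with $\Delta z/H+\Delta\rho/(\rho_b-\rho_s)=2/j$. Then $\Delta z\,\Delta\rho\le\rho_s\bar c^{\,2}/j^2$ on each arc. If $\int_0^r\phi$ vanishes at the initial density of every arc, the Cauchy–Schwarz inequality on each arc gives $\|B\phi\|\le(\bar c/j)\|\phi\|$. These are $j$ linear constraints, so the min–max principle applies. ∎

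We call a profile *regular* if $\rho\in C^2[0,H]$ and $\rho'>0$ on $[0,H]$. For such a profile, we put
$$\mathcal N=\sqrt{\rho'/\rho},\qquad \Lambda=\int_0^H\mathcal N\,dz,\qquad a=\Lambda/\pi,\qquad \lambda_j=a/c_j .$$
From now on, $C$, $\delta$ and the constants implied by $O(\cdot)$ may change from line to line. They are positive and depend only on the profile, $\rho_b$, $d$ and, in Section 6, $\varepsilon$.

**Proposition 4.4.** *For a regular profile,*
$$\lambda_j=j+O(1),\qquad\lambda_{j+1}-\lambda_j\ge\delta,\qquad\sigma_j\ge\delta j^{-2}.\tag{4.3}$$
*Moreover, for any integers $1\le m\le J$ there are atoms $\gamma_1<\dots<\gamma_m=c_J$ of $\sigma$ such that, with $\gamma_0=0$,*
$$\gamma_l=\frac{a}{Jm}\,(l+O(1)),\qquad\gamma_l-\gamma_{l-1}\ge\frac\delta{Jm},\qquad\sigma(\{\gamma_l\})\ge\frac{\delta}{(Jm)^{2}}\qquad(1\le l\le m).\tag{4.4}$$

*Proof.* Let $\xi(z)=\phi(\rho(z))$ and $p(z)=\int_0^{\rho(z)}\phi$. The equation $\mathcal K\phi=\omega^{-2}\phi$ says that $\phi$ is constant below $\rho_s$, vanishes above $\rho(H)$, and satisfies
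$$p'=\rho'\xi,\qquad\xi'=-\omega^2p/\rho,\qquad p(0)=\rho_s\xi(0),\qquad\xi(H)=0 .$$
Let $g=\sqrt{\rho\rho'}$. The Prüfer substitution $\xi=A\cos\vartheta$, $\omega p=gA\sin\vartheta$ gives
$$\vartheta'=\omega\mathcal N-\frac{g'}{g}\sin\vartheta\cos\vartheta,\qquad \frac{A'}A=-\frac{g'}g\sin^2\vartheta,\qquad\vartheta(0)=\arctan\frac{\omega\rho_s}{g(0)} .$$
Thus $\vartheta(H)=\omega\Lambda+O(1)$, and $\vartheta\equiv0$ when $\omega=0$. The derivative $\partial_\omega\vartheta$ solves a linear equation with bounded coefficient, source $\mathcal N$, and bounded positive initial value. So $\delta\le\partial_\omega\vartheta(H)\le C$. Therefore $\vartheta(H)=(j-\frac12)\pi$ exactly when $\omega=1/c_j$, which gives the first two claims.

The ratio $\max A/\min A$ is bounded independently of $\omega$. Hence $\sigma_j=p(H)^2/\|\phi\|^2\ge\delta c_j^2$, which gives the third.

For (4.4), take $\gamma_l=c_{j_l}$ with $j_l=\lceil Jm/l\rceil$. Then $\gamma_l-al/(Jm)=O(l^2/(Jm)^2)$, and $l^2\le Jm$. For $l<m$,
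$$j_l-j_{l+1}\ge\Big\lfloor\frac{Jm}{l(l+1)}\Big\rfloor\ge\frac{Jm}{2l(l+1)} .$$
The separation follows from $\gamma_{l+1}-\gamma_l\ge\delta(j_l-j_{l+1})/(j_lj_{l+1})$. The bounds on $\gamma_1$ and on the masses follow from $j_l\le Jm$. ∎

## 5. A Gauss layering

We recall some standard facts [14]. Consider a compactly supported positive measure with more than $k$ points in its support. The nodes of its $k$-point Gauss rule are the zeros of the monic polynomial $\pi_k$ of degree $k$ and least $L^2$ norm, and the weights are positive. The error on $\varphi$ is $\varphi^{(2k)}(\xi)\|\pi_k\|^2/(2k)!$ for some $\xi$. There is a point of the support above the largest node and between any two nodes.

Suppose that the profile is not already a layering with at most $n$ steps, so that $\mathcal K$ has rank greater than $n$. Take the $(2n+1)$-point Gauss rule of the symmetrization of $\sigma$. Its nodes are $0,\pm\hat c_1,\dots,\pm\hat c_n$, in decreasing order of the $\hat c_l$, and $\hat c_l\le c_l$. Folding the rule onto $[0,\infty)$ and applying Proposition 4.1 defines the *Gauss layering*. It does not depend on the mesh, the length of the run, the rotation, the bathymetry or the drag.

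**Theorem 5.1.** *The Gauss layering has $\rho_1\ge\rho_s$ and the correct mass, $\sum_{i\le n}\rho_iH_i=\int_0^H\rho\,dz$. Its error satisfies*
$$\mathcal E\le\Theta^2E_n^{G},\qquad E_n^G=\frac{\rho_bH^2\tau^2}{16\,\bar c^{\,2}}\Big(\frac{2\bar c\,\tau}{n^2}\Big)^{4n}.$$

*Proof.* We compare $\pi_{2n+1}$ with $c\prod_{j\le n}(c^2-c_j^2)$, which vanishes at the $n$ largest atoms. By Proposition 4.3,
$$\|\pi_{2n+1}\|^2\le\rho_b\,c_{n+1}^2\prod_{j\le n}c_j^4\le\rho_bH^2\,\bar c^{\,4n-2}\frac{n^2}{(n!)^4}.$$
Using $(4n+2)!\ge16n^2(4n/e)^{4n}$, $n!\ge(n/e)^n$ and $e^2<8$, we find
$$E\le\frac{\tau^{4n+2}\|\pi_{2n+1}\|^2}{(4n+2)!}\le E_n^G.\tag{5.1}$$
Theorem 3.1 now gives the error bound. The mass equals $\|B\mathbf 1\|^2=\int c^2d\sigma$, which the rule preserves.

For the densities, put $y_l=\hat c_l^2$ and
$$P_l(y)=\frac y{y_l}\prod_{i\ne l}\frac{y-y_i}{y_l-y_i}.$$
By exactness of the rule, the vectors $P_l(\mathcal K)\mathbf 1$ are orthogonal, with squared norms $\hat\sigma_l$. By (4.1), the number $\ell\big(\mathcal K\prod_{i\ne l}(\mathcal K-y_i)\mathbf 1\big)$ is the coefficient of $\lambda^n$ in
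$$\frac1{1-\lambda y_l}\ \prod_{i\le n}\frac{1-\lambda y_i}{1-\lambda c_i^2}\ \prod_{j>n}\frac1{1-\lambda c_j^2}.$$
Since $y_i\le c_i^2$, every factor has nonnegative Taylor coefficients and constant term one. The coefficient is therefore at least $y_l^n$. This means that $|\ell(P_l(\mathcal K)\mathbf 1)|\ge|\hat\zeta_l|$. Proposition 4.2 and Bessel's inequality give
$$\frac1{\rho_1}=\sum_l\frac{\hat\zeta_l^2}{\hat\sigma_l}\le\|\ell\|^2=\frac1{\rho_s}.\qquad∎$$

For example, when $n=1$ the second and fourth moments give
$$\rho_1H_1=\int_0^H\rho\,dz,\qquad\rho_1H_1^2=\int_0^H\!\!\int_0^H\min(\rho(z),\rho(z'))\,dz\,dz' .$$
The total depth of the upper layers is not preserved exactly. By the trace and the mass, it lies between $H\rho_s/\rho_b$ and $H$.

The displacement of every density surface can be recovered from the layered solution, at half the order. Define $U$ by $U\,P(\hat{\mathcal K})\mathbf 1=P(\mathcal K)\mathbf 1$ for polynomials $P$ of degree at most $n$. By exactness of the rule, $U$ is an isometry.

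**Corollary 5.2.** *For the Gauss layering and $t\le T$,*
$$\|\phi(t)-U\hat\phi(t)\|\le\Theta^2\Big(2^{2n+1}\sqrt{E_n^G}+\rho_b^{-1/2}E_n^G\Big)\|Q\|_1 .$$

*Proof.* Let $\phi^*$ be as in the proof of Theorem 3.1. Then $U\phi^*$ is obtained from (3.1) by replacing $F_t$ with its polynomial interpolant at the $2n+1$ nodes. The interpolation error formula and (5.1) give
$$\|\phi-U\phi^*\|\le\frac{\tau^{2n+1}\|\pi_{2n+1}\|}{(2n+1)!}\|q\|_1\le2^{2n+1}\sqrt{E_n^G}\,\Theta\|Q\|_1 .$$
The remaining term $\|\phi^*-\hat\phi\|$ is bounded by (3.2). ∎

In particular, the surface elevation is approximated by $\ell(U\hat\phi)$, which is a fixed linear combination of the $\hat\eta_i$.

We now show that the rate in Theorem 5.1 cannot be improved, even by layerings tuned to the mesh and the bathymetry.

**Theorem 5.3.** *Let $n^2\ge\bar c\,\tau$. The Gauss layering has $\mathcal E\le(C\tau/n^2)^{4n+2}$. If the profile is regular and $f=0$, then every $n$-layering has $\mathcal E\ge(\delta\tau/n^2)^{4n+2}$.*

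*Proof.* Since $\Theta\le Cn^2$, fixed powers of $\Theta$ and $n$ can be absorbed into $C^n$. The upper bound then follows from Theorem 5.1.

Given any $n$-layering, put $\Delta=\tau/(2n+1)$ and
$$P(z)=(z-1)\prod_{l\le n}\big(z^2-2z\cos(\Delta\hat c_l)+1\big).$$
Then $|P(e^{i\Delta c})|^2$ vanishes on the support of $\hat\sigma$. It is a combination of functions $\cos(tc)$ with $t\le\tau$, and the absolute values of its coefficients sum to at most $4^{2n+1}$. Hence
$$\int|P(e^{i\Delta c})|^2\,d\sigma\le4^{2n+1}E_0 .$$

Consider the $2n+2$ points $z_j=e^{i\Delta c_j}$ with $n<j\le3n+2$. Their arguments are at most $1/2$ by Proposition 4.3. So (4.3) gives $|z_j-z_k|\ge\delta|j-k|\tau/n^3$. Since $P$ is monic of degree $2n+1$,
$$1=\sum_j\frac{P(z_j)}{\prod_{k\ne j}(z_j-z_k)}\le\frac{1}{(2n+1)!}\Big(\frac{2n^3}{\delta\tau}\Big)^{2n+1}\max_j|P(z_j)| .$$
Thus $|P(z_j)|\ge(\delta\tau/n^2)^{2n+1}$ at an atom of mass at least $\delta n^{-2}$. This bounds $E_0$ from below, and Theorem 3.1 completes the proof. ∎

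## 6. The smallest number of layers

Theorem 5.3 suggests that rapid convergence begins when $n$ is of order $\sqrt\tau$. A simple count predicts the constant. Suppose that we keep the $J$ fastest modes exactly. The remaining speeds lie in an interval of length about $a/J$, and a run can distinguish speeds only if they differ by about $2\pi/\tau$. So about $J+a\tau/(2\pi J)$ layers should suffice. The minimum occurs at $J=s$ and equals $n_*$, where
$$s=\sqrt{\frac{a\tau}{2\pi}},\qquad n_*=2s=\frac1\pi\sqrt{2\Lambda\tau}.$$
The next two theorems confirm this count. In both, the profile is regular, $0<\varepsilon<1$, and $\tau\ge\tau_0$, where $\tau_0$ depends only on the profile, $\rho_b$, $d$ and $\varepsilon$.

### 6.1. Above the threshold

**Theorem 6.1.** *There is a layering with $n\le(1+\varepsilon)n_*$ and $\rho_1\ge\rho_s$ such that*
$$\mathcal E\le e^{-\varepsilon^2n_*/20}$$
*for every $f$, every drag, and every bathymetry with $H_b\le d$.*

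*Proof.* We construct the layering, bound its error, and then bound its surface density.

*Construction.* Put
$$\alpha=\varepsilon/3,\qquad J=\lceil(1+\varepsilon)s\rceil,\qquad L=(1+\alpha)c_J,\qquad m=1+\Big\lceil\frac{(1+\alpha)\tau L}{2\pi}\Big\rceil .$$
By (4.3), $\tau c_J/(2\pi)=s/(1+\varepsilon)+O(1)$. Since $(1+\alpha)^2<1+\varepsilon<2$, for large $\tau$ we have $m\le s$ and $\tau c_J\ge\pi s$.

Let $\sigma'$ be the restriction of $\sigma$ to $[0,c_J]$. On this interval we use the increasing variable $Y=1-\cos(\pi c/L)$. Replace $\sigma'$ by its $m$-point Gauss–Radau rule in $Y$, with a node fixed at $0$. This rule has positive weights and is exact for polynomials in $Y$ of degree $2m-2$. Its free nodes are the Gauss nodes of $Y\,d\sigma'$ [14].

Keep the atoms $c_1,\dots,c_{J-1}$ unchanged. By Proposition 4.1, the resulting measure defines a layering with $n=J+m-2\le(1+\varepsilon)n_*$. As before, $\hat c_l\le c_l$ for all $l\le n$.

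*The error.* Let $\nu=\lfloor\alpha^2\tau c_J/(2e)\rfloor$, and let $\kappa(y)$ be the probability density proportional to $\operatorname{sinc}^{2\nu}(ey/(\alpha c_J))$, where $\operatorname{sinc}y=\sin y/y$. It has exponential type at most $\alpha\tau$. We have $|\operatorname{sinc}y|\le1/|y|$, and $\operatorname{sinc}^{2\nu}y\ge2/3$ for $|y|\le\nu^{-1/2}$. Hence
$$\int_{|y|>\alpha c_J}\kappa\le Ce^{-2\nu}.$$
The window $\chi=\kappa*1_{[-L,L]}$ is nonnegative, its translates by multiples of $2L$ sum to one, and $1-\chi\le Ce^{-2\nu}$ on $[0,c_J]$.

For $\varphi\in\mathcal F_\tau$, put $\varphi^\sharp(c)=\sum_{k\in\mathbb Z}(\chi\varphi)(c+2kL)$. Then $|\varphi-\varphi^\sharp|\le2(1-\chi)$. By the Paley–Wiener theorem, $\varphi^\sharp$ is a cosine polynomial in $\pi c/L$ of degree at most $(1+\alpha)\tau L/\pi\le2m-2$. The rule integrates it exactly, so
$$E\le Ce^{-2\nu}\le Ce^{-\varepsilon^2n_*/16}.$$
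Theorem 3.1 gives the stated error bound for large $\tau$.

*The surface density.* We split the sum $1/\rho_1=\sum_l\hat\zeta_l^2/\hat\sigma_l$ into the retained atoms and the new ones. For $j<J$, the inequalities $\hat c_l\le c_l$ give $0<\hat\zeta_j/\zeta_j\le1-c_{n+1}^2/c_j^2$. Since $\zeta_1\ge1$, $\sigma_1\le\rho_b$ and $c_1^2\le H$, it follows from (4.2) that
$$\sum_{j<J}\frac{\hat\zeta_j^2}{\sigma_j}\le\frac1{\rho_s}-\frac{c_{n+1}^2}{H\rho_b}\le\frac1{\rho_s}-\frac\delta{s^2}.\tag{6.1}$$
It suffices to show that the new atoms contribute an exponentially small amount.

Let $Y_l$ denote the $m$ Radau nodes, including zero. As a function of $c^2$, the variable $Y$ is concave and vanishes at zero. For a positive node, this gives $\hat c_l^2/|\hat c_l^2-\hat c_i^2|\le Y_l/|Y_l-Y_i|$. Since $Y_l\le2$,
$$|\hat\zeta_l|\le\frac{2^{m}\,\Pi}{\prod_{i\ne l}|Y_l-Y_i|},\qquad\Pi=\prod_{j<J}\frac{c_J^2}{c_j^2-c_J^2}=\prod_{j<J}\frac{\lambda_j^2}{\lambda_J^2-\lambda_j^2}.$$
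By (4.3), the logarithms of $\lambda_j/j$ and $(\lambda_J\pm\lambda_j)/(J\pm j)$ are $O(1/j)$ and $O(1/(J\pm j))$, respectively. Therefore
$$\Pi\le s^C\prod_{j<J}\frac{j^2}{J^2-j^2}=s^C\binom{2J-1}{J}^{-1}\le s^{C}4^{-J}.$$

Let $\Upsilon$ be the minimum of $\int P(Y)^2d\sigma'$ over monic $P$ of degree $m-1$. The rule is exact for $P^2$, and $P$ is monic exactly when $\sum_lP(Y_l)/\prod_{i\ne l}(Y_l-Y_i)=1$. Minimizing under this constraint gives
$$\frac1\Upsilon=\sum_l\frac{1}{\hat\sigma_l\prod_{i\ne l}(Y_l-Y_i)^2},$$
where the sum is over the Radau nodes. So the new atoms contribute at most $s^C4^m16^{-J}/\Upsilon$.

To bound $\Upsilon$ from below, we use the atoms $\gamma_1,\dots,\gamma_m$ of (4.4). Put $\theta_l=\pi\gamma_l/L$ and $\theta_l^0=\pi l/((1+\alpha)m)$. All of these angles lie in $(0,\pi/(1+\alpha)]$, where $|\cot x|\le C/x$. By (4.4), for $i\neq l$ the logarithm of $|\theta_l\pm\theta_i|/|\theta_l^0\pm\theta_i^0|$ is $O(1/|l\pm i|)$. Now use
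$$|\cos\theta_l-\cos\theta_i|=2\sin\frac{|\theta_l-\theta_i|}2\,\sin\frac{\theta_l+\theta_i}2 .$$
In the product over $i\neq l$, replacing $\theta$ by $\theta^0$ costs at most a factor $s^C$. Since $\sin(x/(1+\alpha))\ge(\sin x)/(1+\alpha)$ on $[0,\pi]$, we obtain
$$\prod_{i\ne l}|\cos\theta_l-\cos\theta_i|\ge\frac{s^{-C}}{(1+\alpha)^{2m}}\prod_{i\ne l}\Big|\cos\frac{\pi l}m-\cos\frac{\pi i}m\Big|\ge\frac{s^{-C}\,2^{-m}}{(1+\alpha)^{2m}}.$$
The last step holds because the corresponding product for the Chebyshev–Lobatto points, which also includes $i=0$, is at least $m2^{1-m}$.

By Lagrange interpolation, any monic $P$ of degree $m-1$ has modulus at least $1/m$ times this lower bound at one of the points $Y(\gamma_l)$. The masses in (4.4) then give $\Upsilon\ge s^{-C}4^{-m}(1+\alpha)^{-4m}$. Since $m\le s$ and $J-m\ge\varepsilon s$, the new atoms contribute at most
$$s^C\,16^{m-J}(1+\alpha)^{4m}\le s^Ce^{-(\log16-4/3)\varepsilon s}\le e^{-\varepsilon s}$$
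for large $\tau$. Together with (6.1), this gives $\rho_1\ge\rho_s$. ∎

### 6.2. Below the threshold

We use the Beurling–Kahane theorem [3, 15]. If $\Gamma\subset\mathbb R$ is uniformly separated and has upper uniform density less than $1/(2\pi)$, then for some $A>0$ and all finite sums,
$$\int_0^1\Big|\sum_{\gamma\in\Gamma}v_\gamma e^{i\gamma t}\Big|^2dt\ge A\sum_{\gamma\in\Gamma}|v_\gamma|^2.\tag{6.2}$$

We need a uniform version. Fix $\delta_0,C_0>0$ and $0<\varrho<1/(2\pi)$. Then one constant $A$ serves for all finite $\delta_0$-separated sets that have at most $\varrho|I|+C_0$ points in every interval $I$. Otherwise, take a sequence of such sets whose best constants tend to zero. Translate them so that consecutive sets are more than $\delta_0+C_0/\varrho$ apart. Their union obeys the same separation and counting bounds, and it contradicts (6.2).

**Theorem 6.2.** *If $f=0$, then every layering with $n\le(1-\varepsilon)n_*$ satisfies*
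$$\mathcal E\ge\delta\,\tau^{-6}$$
*for every drag and every bathymetry with $H_b\le d$.*

*Proof.* Apply (4.4) with $m=J=\lfloor(1-\varepsilon/2)s\rfloor$, and let
$$\Gamma=\{\pm\tau\gamma_l:1\le l\le J\}\cup\{\pm\tau c_j:1\le j<J\}.$$
This set has $4J-2$ points. We have $\tau\gamma_l=2\pi(s/J)^2(l+O(1))$, and for $i<j\le J$,
$$\tau(c_i-c_j)\ge2\pi(s/\lambda_J)^2(\lambda_j-\lambda_i).$$
By (4.3) and (4.4), for large $\tau$ the set $\Gamma$ is $\delta$-separated and has at most $(1-\varepsilon/2)|I|/(2\pi)+C$ points in every interval $I$. So (6.2) holds with $A$ independent of $\tau$.

For $\psi$ in the span of the functions $e^{i\gamma t}$, $\gamma\in\Gamma$, put $\Psi(y)=\int_0^1\psi(t)e^{-iyt}dt$. The Gram matrix of these functions is at least $AI$. Consequently,
$$\sum_{\gamma\in\Gamma}|\Psi(\gamma)|^2\ge A\|\psi\|_{L^2(0,1)}^2 .$$
For large $\tau$ we have $4J-2>2n+1$. We can therefore choose $\psi$ of norm one such that $\Psi$ vanishes at $0$ and at all $\pm\tau\hat c_l$. The function
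$$\varphi(c)=\tfrac12\big(|\Psi(\tau c)|^2+|\Psi(-\tau c)|^2\big)=\int_0^1\!\!\int_0^1\psi(t)\overline{\psi(t')}\cos(\tau(t-t')c)\,dt\,dt'$$
is nonnegative and vanishes on the support of $\hat\sigma$. Every atom used in $\Gamma$ has mass at least $\delta J^{-4}$. Hence
$$E_0\ge\int\varphi\,d(\sigma-\hat\sigma)=\int\varphi\,d\sigma\ge\delta J^{-4}\ge\delta\tau^{-2}.$$
Theorem 3.1 completes the proof. ∎

The threshold thus separates algebraic from exponential accuracy. We have not tried to optimize the exponent $6$.

In dimensional variables, with $\mathcal N$ the buoyancy frequency, the threshold is
$$n_*=\frac1\pi\Big(2\,k_hT\int_0^H\mathcal N\,dz\Big)^{1/2}.$$
For $\int\mathcal N\,dz=9$ m/s and $k_h=\pi/(10\text{ km})$, this is about 7 layers for one day and 39 layers for thirty days. Since the theorems are asymptotic, these figures indicate only the scale.

## 7. Conclusions and future work

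Choosing the layers of the linear tide model is a quadrature problem for one scalar measure. The Gauss rule gives a layering that depends only on the stratification and converges faster than geometrically on every fixed mesh and time interval. For regular profiles without rotation, its rate is optimal, and exponential accuracy becomes possible at $\pi^{-1}\sqrt{2\Lambda k_hT}$ layers. Halving the mesh size therefore calls for only $\sqrt2$ times as many layers. Both constructions produce ordinary layered models with densities in the physical range, so the discretization and preconditioners of [7] apply to them unchanged.

Our lower bounds assume $f=0$. They therefore apply to any layering meant to serve for all rotation rates, but they leave open whether tuning to one large value of $fT$ can save layers. Other open directions include time discretization, initial data with vertical structure, topography that rises above the bottom layer, and numerical tests at moderate $\tau$.
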